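# A Two-Thirds Law for the Secrecy Exponent of the Wire-tap Channel at Low Encoder Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest exponent at which the information leaked over a discrete memoryless wire-tap channel can decay, when a message of rate $R$ is sent reliably by an encoder of Shannon entropy rate $R'$. The known random coding exponents never exceed $R'$. We show that at small rates the optimum can be of a larger order. Assume that the rows of the wire-tapper's channel are linearly independent and that one of them is absolutely continuous with respect to another. If the main channel is noiseless, the optimal exponent for a single bit is asymptotic to $\kappa\,(R'/(\chi\log(1/R')))^{2/3}$ as $R'\to0$, where $\chi$ is an explicit channel parameter and $\kappa$ is a universal constant. If instead $r=R/(R+R')\in(0,1)$ is fixed, the optimal exponent is $(R+R')^{\min\{1,\,2(1+r)/3\}+o(1)}$, with a transition at $R=R'$. The upper bounds hold for all codes and all main channels. For noisy main channels that satisfy a divergence condition, the power still tends to $2/3$ as $R/R'\to0$.

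## I. Introduction

In Wyner's model [2], Alice encodes a message $S$ into a word $\mathbf X\in\mathcal X^n$. Bob receives $\mathbf Y$ through a memoryless channel $V$, and Eve receives $\mathbf Z$ through a memoryless channel $W$. Below the secrecy capacity [2], [3], Bob can recover $S$ while the leakage $I(S;\mathbf Z)$ tends to zero [4]. Alice pays for this with local randomness. Bastani Parizi and Telatar [1] treat the decay rate of the leakage as a function of the entropy she spends. We consider the optimum of this function.

**Definition 1.** A code of rate $R\ge0$ has $M=\max\{2,\lceil e^{nR}\rceil\}$ equally likely messages, input distributions $P_1,\dots,P_M$ on $\mathcal X^n$, and a decoder. The *optimal secrecy exponent* $E(R,R')$ is the supremum of $\liminf_n-\frac1n\log I(S;\mathbf Z)$ over sequences of such codes with vanishing average error probability $P_e$ and with $\limsup_n\frac1nH(\mathbf X|S)\le R'$. It is zero if there is no such sequence.

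Thus $R=0$ means a single bit. Up to an additive constant and a change of units, $H(\mathbf X|S)$ is the expected number of fair coin flips that the encoder needs [19].

The benchmark is Hayashi's exponent [5]. For an input distribution $P_X$ with output distribution $P_Z$, let

$$E_{\rm s}=\max_{0\le\lambda\le1}\{\lambda R'-F_0(\lambda)\},\qquad F_0(\lambda)=\log\sum_{x,z}P_X(x)W(z|x)^{1+\lambda}P_Z(z)^{-\lambda}.\tag{1}$$

By [1, Theorem 1], the output of an i.i.d. random code of rate $R'$ has expected divergence at most $e^{-n(E_{\rm s}-o(1))}$ from $P_Z^n$. Hence $E(R,R')\ge E_{\rm s}$ when $R+R'<I(X;Y)$ [1, Corollary 2]. The exact exponents of the i.i.d. and constant-composition ensembles were found in [6]. All of these exponents are at most $R'$: one nat of randomness buys at most one nat of security.

The problem of bounding the secrecy exponent from above is raised in [1]. The rates achievable with limited randomness are known [7], [8], and exponential converses are known for hashing a given i.i.d. source [9]. These results do not say how much security an arbitrary encoder can obtain from its entropy.

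In this paper we answer that question at small rates, for the wire-tapper channels described in the abstract and a noiseless main channel. This includes Wyner's original binary example. The optimal exponent exceeds every bound of the form (1) by an unbounded factor when $R/R'$ is fixed below $1$, and only by a bounded factor when it is fixed above $1$. For one bit we also determine the leading constant.

The closest earlier work concerns population recovery. De, O'Donnell and Servedio [10] and Polyanskiy, Suresh and Wu [11] studied pairs of distributions on $\{0,1\}^n$ that differ by $\epsilon$ at one point. For a range of $\epsilon$, the least possible distance between their outputs over a binary symmetric channel is $\exp(-\Theta(n^{1/3}\log^{2/3}(1/\epsilon)))$. This already implies $E=O(R'^{2/3})$ for that channel. The power $2/3$, and the use of generating functions and complex analysis, come from this work and its antecedent [12]. To deal with entropy and with reliable codes, we replace the generating function in the converse by an adaptive product of analytic matrices. The product compares a word with its own sequential prediction, a device akin to Kothari's algorithm for oracle identification [13].

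## II. Notation

Alphabets are finite, $|\mathcal X|\ge2$, logarithms are natural, and $h_b$ is the binary entropy function. We write $W_x=W(\cdot|x)$, and $fW$ for the image under $W^n$ of a signed measure $f$. The norm $\|\cdot\|$ is the $\ell_1$ norm of a measure, or of the coefficients of a polynomial. Also $\chi^2(P\|Q)=\sum(P-Q)^2/Q$.

The open upper half-plane is $\mathbb H$, and $\omega(\zeta)$ is the harmonic measure of $[-1,1]$ seen from $\zeta\in\mathbb H$. In particular, $\omega(iT)=\frac2\pi\arctan\frac1T\ge\frac1{2T}$ for $T\ge1$. The limit $n\to\infty$ is always taken before the rates tend to zero.

## III. Results

Let

$$\chi^2=\min_{x_0}\ \min_{c}\ \chi^2\Big(\sum_{x\ne x_0}c_xW_x\,\Big\|\,W_{x_0}\Big),\tag{2}$$

where $c$ ranges over distributions on $\mathcal X\setminus\{x_0\}$. Divergences of this kind also govern covert communication [15]. Call $W$ *regular* if its rows are linearly independent and $\chi<\infty$. Independence gives $\chi>0$, and $\chi<\infty$ means that some row is absolutely continuous with respect to another. A binary symmetric channel with crossover probability $0<q<\frac12$ is regular, with $\chi^2=(1-2q)^2/(q(1-q))$.

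Let $\Psi$ be the smallest nonnegative superharmonic function on $\mathbb H$ with $\Psi(\zeta)\ge1-|\zeta|^2$, and put

$$\mu=\liminf_{T\to\infty}T\,\Psi(iT),\qquad\kappa=(8/\mu)^{2/3}.$$

Appendix A shows that $(7\pi/2)^{2/3}\le\kappa\le(6\pi)^{2/3}$, so $4.9<\kappa<7.1$.

**Theorem 1.** *Let $W$ be regular. For every $V$, as $R'\to0$,*

$$\sup_{R\ge0}E(R,R')\le(\kappa+o(1))\left(\frac{R'}{\chi\log(1/R')}\right)^{2/3}.$$

*If $V$ is noiseless, then $E(0,R')$ is asymptotic to the right-hand side.*

**Theorem 2.** *Let $W$ be regular. Fix $r\in(0,1)$, let $R=r\bar R$ and $R'=(1-r)\bar R$, and put $\gamma(r)=\min\{1,\frac23(1+r)\}$. For every $V$, as $\bar R\to0$,*

$$E(R,R')\le\bar R^{\,\gamma(r)-o(1)},$$

*and $E(R,R')=O(\bar R)$ if $r>\frac12$. If $V$ is noiseless, then $E(R,R')=\bar R^{\,\gamma(r)+o(1)}$, and $E(R,R')=\Theta(\bar R)$ if $r>\frac12$.*

**Theorem 3.** *Let $W$ be regular, and suppose that $D(W_{x_1}\|W_{x_0})<D(V_{x_1}\|V_{x_0})$ for some $x_0,x_1$. For every $\epsilon>0$ there is $r_0>0$ such that*

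$$R'^{\,2/3+\epsilon}\le E(R,R')\le R'^{\,2/3}$$

*for all sufficiently small $R'$ and all $0\le R\le r_0R'$.*

*Remark.* Theorem 3 covers every pair of binary symmetric channels with crossover probabilities $0\le q_V<q_W<\frac12$.

Neither part of the regularity assumption can be dropped. The following is proved in Appendix D.

**Proposition 4.** *If the rows of $W$ are linearly dependent and $V$ is noiseless, then $E(0,R')=\infty$. If they are independent and $\chi=\infty$, then $\sup_RE(R,R')=O(R')$ as $R'\to0$, for every $V$.*

## IV. Proof of the Upper Bounds

We build complex "channels" $K_\zeta$ from $\mathcal X^n$ to itself that depend analytically on $\zeta\in\mathbb H$. High on the imaginary axis, $K_\zeta$ preserves enough of $\mathbf X$ to reveal the message. Near the origin, Eve can emulate $K_\zeta$ cheaply. Subharmonicity links the two regions. In this section $\mathbf y$ ranges over $\mathcal X^n$.

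### A. Probes

Appendix B shows that for each $x_0$ there is $g:\mathcal Z\to\mathbb R$ with

$$\sum_zW_{x_0}g=0,\qquad A_x\triangleq\sum_zW_xg\ge1\ \ (x\ne x_0),\qquad\sum_zW_{x_0}g^2\le\chi^{-2}.\tag{3}$$

Put $\alpha(u)=\big(\frac{2i}{u+2i}\big)^2$ and $\beta(u)=\big(\frac u{u+2i}\big)^2$. Then $|\alpha|+|\beta|\le1$ on $\overline{\mathbb H}$. The *probe* with reference letter $x_0$ and parameters $t,\eta\in(0,1]$ and integer $k\ge1$ is the matrix with $C(x_0|x_0)=1$ and, for $x\ne x_0$,

$$C(x_0|x)=1-\eta+\eta\,\alpha(A_xt\zeta),\qquad C(x|x)=\eta\,\beta(A_xt\zeta)\Big(\frac\zeta{\zeta+i}\Big)^k.$$

Its other entries are zero. We have $\sum_y|C(y|x)|\le1$ on $\overline{\mathbb H}$, and the entries are nonnegative on the positive imaginary axis.

For any complex matrix $C$, define

$$\operatorname{cost}(C)=\inf_D\max_x\frac12\log\sum_zW(z|x)\Big(\sum_y|D(y|z)|\Big)^2,$$

where the infimum is over $D$ with $C(y|x)=\sum_zD(y|z)W(z|x)$. Since the rows of $W$ are independent, the identity matrix has a finite cost $c_W$. The next lemma is proved in Appendix B.

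**Lemma 5.** *(a) If $\zeta\in[-1,1]$ and $2^{-k/2}\le\eta$, a probe has cost $O(\eta^2t^2)$, with a constant depending only on $W$.*

*(b) Given $\epsilon,\rho>0$, there are $k$ and $t_0>0$ such that a probe with $\eta=1$ and $t\le t_0$ has cost at most $t^2\big(|\zeta|^2/(2\chi^2)+\epsilon\big)$ whenever $|\zeta|\le\rho$ and $\operatorname{Im}\zeta\ge\epsilon$.*

Fix a code. Write $I=I(S;\mathbf Z)$, let $\bar P$ be the distribution of $\mathbf X$, and let $f_m=P_m-\bar P$. For a prefix $y^{j-1}$, let $\hat y_j$ be the most likely next letter under $\bar P$, and let $1-p_j$ be its conditional probability. On null prefixes take any letter and $p_j=0$. Call position $j$ a *miss* if $y_j\ne\hat y_j$. The conditional entropy of the next letter is at least $-\log(1-p_j)$ and at least $h_b(p_j)$. So, for $\mathbf y\sim\bar P$,

$$\mathbb E\sum_jp_j\le H(\mathbf X),\qquad\mathbb E\sum_jp_j\log\frac1{p_j}\le H(\mathbf X).\tag{4}$$

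Assign to each prefix a matrix $C_{y^{j-1}}$, either the identity or a probe with reference letter $\hat y_j$. For a set $\mathcal G\subseteq\mathcal X^n$ and numbers $|c_m(\mathbf y)|\le1$, define

$$K_\zeta(\mathbf y|\mathbf x)=\prod_jC_{y^{j-1}}(y_j|x_j),\qquad F(\zeta)=\frac1M\sum_m\sum_{\mathbf y\in\mathcal G}\sum_{\mathbf x}c_m(\mathbf y)K_\zeta(\mathbf y|\mathbf x)f_m(\mathbf x).$$

**Lemma 6.** *$F$ is analytic on $\overline{\mathbb H}$, $|F|\le\frac1M\sum_m\|f_m\|\le2$, and*

$$\log|F(\zeta)|\le\tfrac12\log(2I)+\max_{\mathbf y\in\mathcal G}\sum_j\operatorname{cost}\big(C_{y^{j-1}}(\zeta)\big).$$

We prove this at the end of the section. Suppose that the last term is at most $b$ on $[-1,1]$. The two-constants theorem gives $\log|F/2|\le\omega\cdot(\frac12\log I+b)$. Therefore, for $T\ge1$,

$$\tfrac12\log\frac1I\le b+2T\log\frac2{|F(iT)|}.\tag{5}$$

### B. The upper bound of Theorem 1

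For $R>0$ and $\epsilon>0$ we have

$$E(R,R')\le E(0,(1+\epsilon)R').\tag{6}$$

Indeed, a fraction at least $\epsilon/(1+\epsilon)$ of the messages have $H(P_m)\le(1+\epsilon)H(\mathbf X|S)$. All but a vanishing fraction have error probability at most $\sqrt{P_e}$ and $D(P_mW\|\bar PW)\le nI$. Two messages with all three properties form a code that leaks at most $nI$.

So let $M=2$, which gives $H(\mathbf X)\le n(R'+o(1))$. Put $p=R'/\log(1/R')$. Fix $\delta>0$ and $s$ with $s^3>8\chi^2/\mu$. The infimum of $s^2/\chi^2$ over such $s$ is $\kappa\chi^{-2/3}$. It therefore suffices to contradict, for small $R'$, the assumption that

$$I\le\exp\big(-n(s^2/\chi^2+\delta)p^{2/3}\big)\quad\text{for all large }n.\tag{7}$$

*Choice of probes.* Let $\epsilon\in(0,1)$ be small in terms of $s$, $\delta$ and $W$. Take $k$ and $t_0\le\epsilon/k$ from Lemma 5(b) with $\rho=s+1$. If $p_j>t_0^3$, use the identity. Otherwise use the probe with $\eta=1$ and $t_j=\max\{p_j,p^2\}^{1/3}$. Let $J$ count the identity positions, and put

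$$\Theta=\sum_{\text{probed }j}t_j^2,\qquad\Lambda=\sum_{\text{probed misses }j}1/t_j.$$

We bound $\mathbb E\sum_jp_j^{2/3}$ by splitting at the threshold $R'^{\,1-\epsilon/2}$. By (4), the $p_j$ below it have expected sum at most $np/(1-\epsilon/2)+o(n)$, and Jensen's inequality applies to them. Those above it contribute $O(nR'^{\,2/3+\epsilon/6})$. Hence $\mathbb E\Theta\le(1+\epsilon)np^{2/3}$ for small $R'$ and large $n$.

Also $\mathbb EJ\le2nR'/t_0^3$. Finally, $\Lambda-\sum_{\text{probed}}p_j/t_j$ is a martingale with variance at most $n$, and $p_j/t_j\le t_j^2$. Let $b=(1+2\epsilon)np^{2/3}$ and

$$\mathcal G=\{\Theta\le b,\ \ c_WJ\le\epsilon b,\ \ \Lambda\le(1+\epsilon)b\}.$$

The Markov and Chebyshev inequalities give $\bar P(\mathcal G)\ge\epsilon/4$ for small $R'$ and large $n$.

*$F$ is large far from the origin.* Here $f_2=-f_1$, $|f_1|\le\bar P$ and $\|f_1\|\ge1-2P_e$. Take $c_1=-c_2=\operatorname{sign}f_1$, so that $|F|\le1$. Let $T=\tau n$ with $\tau>0$ fixed. Since $\beta(iu)\ge e^{-4/u}$ for $u>0$ and $k\le\epsilon/t_j$,

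$$K_{iT}(\mathbf y|\mathbf y)\ge e^{-(4+\epsilon)\Lambda/T}.$$

Next, $\alpha(iu)\le4/u^2$. Summing over the first position where $\mathbf y$ and $\mathbf x$ differ gives

$$\sum_{\mathbf y\ne\mathbf x}K_{iT}(\mathbf y|\mathbf x)\le4n/(p^{2/3}T)^2\to0.$$

Since $b/T$ does not depend on $n$, for large $n$ we obtain

$$F(iT)\ge\frac\epsilon6\exp\big(-(4+\epsilon)(1+\epsilon)b/T\big).\tag{8}$$

*$F$ is small near the origin.* For $\zeta\in\mathbb H$ with $|\zeta|\le1$, Lemmas 5(b) and 6 and assumption (7) give

$$\log|F(s\zeta+i\epsilon)|\le\tfrac12\log(2I)+b\Big(\frac{|s\zeta+i\epsilon|^2}{2\chi^2}+2\epsilon\Big)\le-\frac{bs^2}{2\chi^2}(1-|\zeta|^2),$$

provided that $\epsilon$ is small enough. So $-\frac{2\chi^2}{bs^2}\log|F(s\zeta+i\epsilon)|$ is a nonnegative superharmonic majorant of $1-|\zeta|^2$. It is therefore at least $\Psi$. Evaluate it at $\zeta=i(T-\epsilon)/s$, use (8), and let $n\to\infty$:

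$$\frac{s^3\mu}{2\chi^2}\le(4+\epsilon)(1+\epsilon)+\tau p^{-2/3}\log\frac6\epsilon.$$

Now let $\tau\to0$. The left side exceeds $4$, so this is a contradiction for small $\epsilon$. ∎

The upper bound of Theorem 3 follows as well.

### C. The upper bound of Theorem 2

Now $H(\mathbf X)\le n(\bar R+o(1))$. Fix $\sigma\in[0,\frac13)$ with $(1-3\sigma)/2<r$. The value $\sigma=0$ is allowed when $r>\frac12$. It suffices to show that $E=O(\bar R^{1-\sigma})$. Choose $\epsilon,a>0$ small and $T_0\ge1$ large so that

$$\frac12\Big(1+\frac3{T_0}\Big)\Big(1-\frac{3\sigma}{1+\epsilon}\Big)+\epsilon<(1-2a)r.\tag{9}$$

Let $T=T_0\bar R^{-\sigma}$. If $p_j>e^{-4/\epsilon}$, use the identity. Otherwise use the probe with

$$t=1/T,\qquad\eta_j=\min\big\{1,\ T^{3/2}\max\{p_j,\bar R^2\}^{1/2}\big\},\qquad k_j=\max\{1,\lceil2\log_2(1/\eta_j)\rceil\}.$$

By Lemma 5(a), position $j$ costs $O(T(p_j+\bar R^2))$ on $[-1,1]$ in either case. By (4), the sum of these bounds has mean $O(nT\bar R)$.

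A probed miss contributes at most $(1+3/T_0)\log(1/\eta_j)+4$ to $-\log K_{iT}(\mathbf y|\mathbf y)$, and other positions contribute nothing. At probed positions $4\le\epsilon\log(1/p_j)$. If $p_j\ge\bar R^{1+\epsilon}$, then

$$\log\frac1{\eta_j}\le\frac12\Big(1-\frac{3\sigma}{1+\epsilon}\Big)\log\frac1{p_j}.$$

Positions with smaller $p_j$ contribute $n\cdot o(\bar R)$ in expectation. By (4) and (9), the mean of $-\log K_{iT}(\mathbf y|\mathbf y)$ is at most $(1-2a)nR$ for small $\bar R$ and large $n$.

Markov's inequality now gives a set $\mathcal G$ with $\bar P(\mathcal G)\ge a/2$ on which the total cost is $O(nT\bar R)$ and $K_{iT}(\mathbf y|\mathbf y)\ge e^{-(1-a)nR}$.

Let $c_m$ be the indicator of the $m$th decision region of the optimal decoder of $S$ from $\mathbf X$. This decoder errs with probability at most $P_e$. The kernel $K_{iT}$ is nonnegative and substochastic, and the regions are disjoint. Treating the terms $P_m$ and $\bar P$ of $f_m$ separately gives, for large $n$,

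$$F(iT)\ge(a/2-P_e)e^{-(1-a)nR}-1/M\ge e^{-nR}.$$

By (5), $\log(1/I)=O(nT\bar R)$. ∎

*Proof of Lemma 6.* Analyticity is clear. Summing over $y_n,y_{n-1},\dots$ in turn shows that $\sum_{\mathbf y}|K_\zeta(\mathbf y|\mathbf x)|\le1$, which gives the first bound.

For each prefix, choose $D_{y^{j-1}}$ as in the definition of cost, and divide it by the exponential of the value it attains. With these normalized matrices, put

$$\Gamma(\mathbf z)=\sum_{\mathbf y}\prod_j|D_{y^{j-1}}(y_j|z_j)|.$$

Given $\mathbf X$, the letters $Z_j$ are independent. Minkowski's inequality and backward induction on $j$ give $\mathbb E[\Gamma(\mathbf Z)^2|\mathbf X]\le1$. Apart from the largest product of normalizing factors over $\mathcal G$, the quantity $|F(\zeta)|$ is at most

$$\sum_{\mathbf z}\Gamma(\mathbf z)\frac1M\sum_m|f_mW(\mathbf z)|=\mathbb E\big[\Gamma(\mathbf Z)\,\|P_{S|\mathbf Z}-P_S\|\big]\le\sqrt{2I}.$$

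The last step uses the Cauchy–Schwarz and Pinsker inequalities. Taking the infimum over the matrices $D$ completes the proof. ∎

## V. Proof of the Lower Bounds

Consider a binary-input channel $(W_0,W_1)$. Let $U_j$ be uniform on the words of length $n$ and weight $j$, and let $\bar U=\frac1{n+1}\sum_jU_j$. For a real polynomial $F(z)=\sum_jF_jz^j$ of degree at most $n$, let $[F]=\sum_jF_jU_j$. For $u:\mathcal Z\to\mathbb C$, write $a=\sum W_0u$ and $b=\sum W_1u$. We read $a^nF(b/a)$ as a polynomial in $a$ and $b$.

**Lemma 7.** *Let $\varphi=[F]W$. Up to factors polynomial in $n$:*

*(a) $\|\varphi\|\le\max|a^nF(b/a)|$, the maximum being over $|u|\equiv1$.*

*(b) $\sum_{\mathbf z}\varphi(\mathbf z)^2/\bar UW(\mathbf z)\le\max|a^nF(b/a)|^2$, the maximum being over $u$ with $\sum W_x|u|^2\le1$ for $x=0,1$.*

The proof is at the end of the section. In both cases $|a|,|b|\le1$. Moreover, for any distribution $\tilde W$, the Cauchy–Schwarz inequality gives

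$$\Big|\sum\tilde Wu-a\Big|^2=\Big|\sum(\tilde W-W_0)(u-a)\Big|^2\le\chi^2(\tilde W\|W_0)\,(1-|a|^2).\tag{10}$$

### A. The lower bound of Theorem 1

Let $x_0$ and $c$ attain (2). Alice sends a binary $0$ as $x_0$, and a binary $1$ as a fresh letter drawn from $c$. Bob sees the binary word, and $\chi^2(W_1\|W_0)=\chi^2$. The following is proved in Appendix A.

**Lemma 8.** *For each $\epsilon\in(0,1)$ there are $N>0$ and a nonempty finite product $B(\zeta)=\prod_l\frac{\zeta-w_l}{\zeta-\bar w_l}$, with zeros $w_l\in\mathbb H$ symmetric about the imaginary axis, such that*

$$2\sum_l\operatorname{Im}w_l\le N(\mu+\epsilon),\qquad\log|B(\zeta)|\le-N(1-|\zeta|^2-\epsilon)\quad\text{for }\operatorname{Im}\zeta\ge\epsilon.$$

Fix $\epsilon$ and $B$. For small $\theta>0$ put

$$\xi(z)=\frac{2i}\theta\,\frac{1-z}{1+z},\qquad q(z)=B(\xi(z)+2i\epsilon),\qquad k=\Big\lceil\frac{n\theta^2}{2\chi^2N}\Big\rceil.$$

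Then $q$ is a real rational function, $q(-1)=1$, and $|q|<1$ elsewhere on the closed unit disc. We need two bounds on the $j$th Taylor coefficient of $q^k$.

First, $|q|\le2$ on $|z|\le e^{\epsilon\theta/2}$ for small $\theta$. This is clear where $|\xi|$ exceeds a constant depending on $B$. Elsewhere $z=1+O(\theta)$ and $\operatorname{Im}\xi\ge-\epsilon$, so $|q|\le1$. Hence the coefficient has modulus at most $2^ke^{-j\epsilon\theta/2}$.

Second, $-q'(-1)=d\triangleq\frac\theta2\sum_l\operatorname{Im}w_l$. Since $-1$ is the only maximum point of $|q|$ on the unit circle,

$$\max_{|z|=e^\lambda}\log|q|=\lambda d+o(\lambda)\quad\text{as }\lambda\downarrow0.$$

By Cauchy's estimate, the coefficients with $j>(1+\epsilon)kd$ have exponentially small total modulus.

*The code.* Truncate the series of $q^k$ to degree at most $n/2-1$, and multiply it by $(1-z)/2$. Call the result $F$. Then $F(1)=0$, $F(-1)\to1$ and $|F_j|\le1$. Encode the two messages by

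$$P_\pm=\Big(1-\frac1n\Big)\frac2{\|F\|}\sum_j\max\{\pm F_j,0\}\,U_j+\frac1n\bar U.$$

Bob reads the weight $j$ and outputs the sign of $F_j$. He errs with probability at most $1/n$. With probability $1-o(1)$ the weight is at most $pn$, where

$$p=(1+2\epsilon)(\mu+\epsilon)\theta^3/(8\chi^2).\tag{11}$$

So the entropy rate is at most $R'=h_b(p)+p\log|\mathcal X|$, and $p\sim R'/\log(1/R')$.

*The leakage.* Bound the divergence by $\chi^2$, and use $\bar P\ge\bar U/n$ and $\|F\|\ge\frac12$. Up to a polynomial factor, $I(S;\mathbf Z)$ is then at most the maximum in Lemma 7(b).

If $|a|\le e^{-\theta^2/\chi^2}$, then $|a^nF(b/a)|^2\le(n+1)^2e^{-n\theta^2/\chi^2}$, because $\deg F\le n/2$.

Otherwise let $z=b/a$. Then $|z|\le e^{\theta^2/\chi^2}$, and (10) gives $|z-1|^2\le\chi^2(|a|^{-2}-1)$. For small $\theta$ it follows that $|\xi(z)|\le2$, $\operatorname{Im}\xi(z)\ge-\epsilon$, and

$$|a|^2\le\exp\big(-\theta^2|\xi|^2/\chi^2+O(\theta^3)\big).$$

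Lemma 8 gives $\log|q(z)|\le-N(1-|\xi|^2-13\epsilon)$. In the resulting bound on $|a|^{2n}|q(z)|^{2k}$, the terms in $|\xi|^2$ cancel. The truncation error at $z$ is $O(2^ke^{-n\epsilon\theta/8})$, which is negligible for small $\theta$.

The exponent is therefore at least $(1-13\epsilon-O(\theta))\,\theta^2/\chi^2$. Substitute (11), let $\theta\to0$, and then let $\epsilon\to0$. ∎

### B. Codes of positive rate

We start from a random code and cancel most of its leakage with rarely sent heavier words. The coefficients come from the next lemma, proved in Appendix C.

**Lemma 9.** *For integers $k\ge2$ and $w,d\ge1$, there is a real polynomial $G(z)=1+\sum_{j\ge wd}G_jz^j$ of degree at most $2wk^2d$, with $\|G\|\le e^{8w}$ and a zero of order at least $kw$ at $z=1$.*

**Proposition 10.** *Consider a binary-input wire-tap channel. Suppose that $\|W_1-\tilde W\|\le\eta$ and $\chi^2(\tilde W\|W_0)\le\chi_1^2$ for some distribution $\tilde W$ and some $\chi_1\ge1$. Let $p>0$ and integers $k\ge2$, $d\ge1$ satisfy*

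$$\chi_1^2k^3d^2p\le\tfrac1{400},\qquad kd\eta\le\tfrac1{400}.$$

*Put $R''=p\log\frac1{dp}+30p$. If $R+R''<I(X;Y)$ for $X\sim\mathrm{Bernoulli}(p)$, there are reliable codes of rate $R$ with exponent at least $(k-8)p$. For each message, with probability at least $1-1/n$, the encoder sends one of $\lceil e^{nR''}\rceil$ words of weight $\lfloor pn\rfloor$.*

*Proof.* Let $w=\lfloor pn\rfloor$, $M'=\lceil e^{nR''}\rceil$, $t=kw$ and $D=2wk^2d$. Then $w+D\le n/2$. For each message draw $M'$ independent uniform words of weight $w$, and let $Q_m$ be their empirical distribution. By the constant-composition coding theorem [17], the whole code is reliable with probability tending to one.

Let $T_j$ turn $j$ uniformly chosen zeros into ones. Let $\mathbf x$ have weight $w+j$ with $j\ge wd$. The ratio $T_jQ_m(\mathbf x)/U_{w+j}(\mathbf x)$ is the number of codewords of message $m$ whose support lies in that of $\mathbf x$, divided by its mean. This number is binomial, with mean

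$$M'\binom{w+j}w\Big/\binom nw\ge M'(wd/n)^w\ge e^{29w}$$

for large $n$. By the Chernoff bound, the ratio is within $e^{-9w}$ of $1$ except with doubly exponentially small probability. Concentration of this kind is anticipated in the discussion of [1]. By the union bound, we may fix a reliable code for which it holds for all such $\mathbf x$ and all $m$.

With $G$ from Lemma 9, define

$$P_m=\Big(1-\frac1n\Big)\Big[Q_m+\sum_{j\ge wd}G_j\,(T_jQ_m-U_{w+j})\Big]+\frac1n\bar U.$$

This has total mass $1$. The $j$th correction is at most $e^{-w}U_{w+j}$ in modulus, so $\bar U/n$ dominates the corrections for large $n$. Hence $P_m$ is a distribution and $P_m\ge(1-1/n)Q_m$. This gives reliability and the last claim.

Up to a term that does not depend on $m$, we have $P_m=(1-1/n)\sum_{j\ge0}G_jT_jQ_m$. Applied to one codeword, $\sum_jG_jT_j$ keeps its ones and places $[G]$ on the other $n'=n-w$ positions. Thus $\|(P_m-P_{m'})W\|\le2\|[G]W\|$, the latter at length $n'$.

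Taylor's formula at $1$ gives $|G(z)|\le\|G\|\binom Dt|z-1|^t\max\{1,|z|\}^{D-t}$. For $|u|\equiv1$, (10) gives $|b-a|\le\eta+\chi_1\sqrt{1-|a|^2}$. Also $\sqrt{1-|a|^2}\,|a|^{n/(2t)}\le\sqrt{t/n}$. Therefore

$$|a^{n'}G(b/a)|\le e^{8w}(2ekd)^t\,|b-a|^t|a|^{n/2}\le e^{8w}\Big(2ekd\big(\eta+\chi_1\sqrt{kp}\big)\Big)^t\le e^{-(k-8)w}.$$

Lemma 7(a) turns this into a bound on $\|(P_m-P_{m'})W\|$. Continuity of entropy [17, Lemma 2.7] gives the same exponent for $I(S;\mathbf Z)$. ∎

*The lower bound of Theorem 2.* Use two letters with $W_1\ll W_0$, so that $\eta=0$ and $\chi_1$ is a constant. Define $p\to0$ by $p\log(1/p)=\bar R$. Then $\bar R<h_b(p)=I(X;Y)$.

If $r<\frac12$, take $d=\lceil e^{30}p^{-r}\rceil$, so that $R''\le R'$. Proposition 10 allows $k$ of order $p^{-(1-2r)/3}$. This gives $E=\Omega(p^{2(1+r)/3})$, as required.

If $r\ge\frac12$, use (1) with $\lambda=1$ and Bernoulli$(p)$ inputs. Since $F_0(1)=O(p)=o(\bar R)$, we get $E\ge(1-o(1))R'$. ∎

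### C. The lower bound of Theorem 3

Call the two letters $0$ and $1$, and fix $D(W_1\|W_0)<\rho_1<\rho_2<D(V_1\|V_0)$. We build an almost noiseless binary symbol from $\ell$ channel uses.

Draw $\lceil e^{\ell\delta\rho_1}\rceil$ inner codewords with i.i.d. Bernoulli$(\delta)$ letters, and let $\nu$ be their empirical distribution. The new symbol $0$ is the zero word, and the new symbol $1$ is a word drawn from $\nu$. Bob declares $1$ if $V^\ell(\mathbf y|\mathbf x)>e^{\ell\delta\rho_2}V_0^\ell(\mathbf y)$ for some inner codeword $\mathbf x$. Three quantities must be small.

1. His false alarm probability is at most $2e^{-\ell\delta(\rho_2-\rho_1)}$.
2. By the Chernoff bound, his expected probability of missed detection is at most $\exp\big(-\ell\delta(1-\sum V_1^{1-\lambda}V_0^\lambda-\lambda\rho_2)\big)$.
3. In (1), $F_0(\lambda)=\delta(\sum W_1^{1+\lambda}W_0^{-\lambda}-1)+O(\delta^2)$. So $\mathbb E\,D(\nu W\|P_Z^\ell)$ has exponent at least $\delta(\lambda\rho_1+1-\sum W_1^{1+\lambda}W_0^{-\lambda})-O(\delta^2)$.

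For a small fixed $\lambda>0$, the coefficient of $\delta$ in each of these exponents is positive. Hence there is $c_1>0$ such that, for each small $\delta$ and all large $\ell$, some inner code makes both error probabilities and $\|\nu W-P_Z^\ell\|$ at most $e^{-c_1\ell\delta}$.

Put $p=e^{-c_1\ell\delta/2}$. Then

$$\chi^2(P_Z^\ell\|W_0^\ell)\le\big(1+\delta^2\chi^2(W_1\|W_0)\big)^\ell\le p^{-c_2\delta},\qquad H(\nu)\le c_3\log(1/p).$$

The constants $c_1,c_2,c_3$ do not depend on $\delta$. By Fano's inequality, Bob's mutual information per new symbol, under Bernoulli$(p)$ inputs, is at least $h_b(p)-h_b(p^2)>p\log(1/p)$.

Apply Proposition 10 to the new symbols, with $\eta=p^2$, $d=\lceil e^{30}p^{-\delta}\rceil$, and $k$ of order $p^{-(1-(2+c_2)\delta)/3}$. Pad unused positions with zeros. Per original channel use, the entropy rate is at most

$$R'_\ell=(1+c_3)\,p\log(1/p)/\ell=(1+c_3)c_1\delta p/2.$$

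Any message rate up to $\delta R'_\ell/(1+c_3)$ is allowed. The exponent is at least $(k-8)p/\ell=p^{2/3+O(\delta)+o(1)}$.

Choose $\delta$ small in terms of $\epsilon$. Consecutive values $R'_\ell$ then differ by a factor less than $2$. The theorem follows with $r_0=\delta/(2+2c_3)$. ∎

*Proof of Lemma 7.* We have $\sum_{\mathbf z}\varphi(\mathbf z)\prod_ju(z_j)=a^nF(b/a)$. The measure $\varphi$ is constant on type classes. Its mass $\varphi(\tau)$ on the class of type $\tau$ is the coefficient of $\prod_zu(z)^{n\tau(z)}$. Cauchy's estimate gives, for any radii $\rho_z$,

$$|\varphi(\tau)|\prod_z\rho_z^{n\tau(z)}\le\max_{|u(z)|=\rho_z}|a^nF(b/a)|.$$

Taking $\rho_z=1$ and summing over types proves (a), as in [10].

For (b), discard outputs that neither input can produce. Let $W_s=(1-s)W_0+sW_1$ minimize $D(\tau\|W_s)$ over $s\in[0,1]$. Take $\rho_z^2=\tau(z)/W_s(z)$, with $\rho_z=0$ where $\tau(z)=0$. First-order optimality gives $\sum_zW_x(z)\rho_z^2\le1$ for $x=0,1$. Moreover, $\prod_z\rho_z^{2n\tau(z)}=e^{nD(\tau\|W_s)}$.

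The measure $(n+1)\bar U$ dominates the i.i.d. Bernoulli$(s)$ distribution. So $\bar UW$ gives the type class mass at least $(n+1)^{-|\mathcal Z|-1}e^{-nD(\tau\|W_s)}$. Summing $\varphi(\tau)^2/\bar UW(\tau)$ over types proves (b). ∎

## VI. Discussion

For a regular wire-tapper and a noiseless main channel, we have found the power law of the optimal secrecy exponent at small rates. When the message rate exceeds the entropy rate by a fixed factor, random coding is optimal up to a constant. When it is smaller by a fixed factor, random coding does not attain the right power.

Our encoders make real use of the fact that randomness is measured by entropy. They usually consume about $nR'$ nats, and with vanishing probability they consume much more. The upper bounds also apply to encoders with a fixed seed of $nR'$ nats, but the constructions do not. For a binary symmetric wire-tapper, the polynomial sample bound of De, Saks and Tang [16] limits fixed-seed encoders to an exponent $O(R')$. Variable-length randomness is therefore better by an unbounded factor.

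Several questions remain. We have no closed form for $\kappa$. We have not determined the leading constants in Theorem 2, the exact power for a noisy main channel at a fixed ratio $R/R'$, or $E(R,R')$ away from small rates.

## Appendix A. Bounds on $\kappa$ and Proof of Lemma 8

The lower envelope of the superharmonic majorants of the continuous function $(1-|\zeta|^2)_+$ is superharmonic [18], so $\Psi$ exists. By the minimum principle, $\Psi$ dominates the Poisson integral of $(1-s^2)_+$. Hence $\mu\ge4/(3\pi)$.

For $|\zeta|<1$,

$$\omega(\zeta)=1-\frac1\pi\arctan\frac{2\operatorname{Im}\zeta}{1-|\zeta|^2}\ge1-\frac{2|\zeta|}\pi\ge\frac78(1-|\zeta|^2).$$

So $\Psi\le\frac87\omega$ and $\mu\le16/(7\pi)$. These are the stated bounds on $\kappa$.

For Lemma 8, let

$$k(\zeta,w)=\frac1{2\operatorname{Im}w}\log\Big|\frac{\zeta-\bar w}{\zeta-w}\Big|,$$

extended continuously to real $w$ by $\operatorname{Im}\zeta/|\zeta-w|^2$. By the Riesz and Poisson representation theorems [18], every nonnegative superharmonic function on $\mathbb H$ has the form

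$$c\operatorname{Im}\zeta+\int_{\overline{\mathbb H}}k(\zeta,w)\,d\sigma(w),\qquad c\ge0,\ \sigma\ge0.$$

Apply this to $\Psi$. Since $Tk(iT,w)\to1$, Fatou's lemma gives $c=0$ and $\sigma(\overline{\mathbb H})\le\mu$.

Approximate $\sigma$ weakly by measures $\sigma_\nu$ with finitely many atoms in $\mathbb H$, the weight at $w$ being a rational multiple of $2\operatorname{Im}w$. Then $\int k\,d\sigma_\nu=-\frac1N\log|B|$ for a finite product $B$ and a common denominator $N$. The mass of $\sigma_\nu$ is $\frac2N\sum_l\operatorname{Im}w_l$, which is at most $\mu+\epsilon$ for large $\nu$.

If $\zeta_\nu\to\zeta\in\mathbb H$, truncating $k$ at a large constant shows that

$$\liminf_\nu\int k(\zeta_\nu,w)\,d\sigma_\nu(w)\ge\Psi(\zeta)\ge1-|\zeta|^2.$$

By compactness, the required bound on $|B|$ holds on $\{|\zeta|\le1,\ \operatorname{Im}\zeta\ge\epsilon\}$ for large $\nu$. It is trivial for $|\zeta|>1$. Finally, adjoin the reflected zeros $-\bar w_l$ and double $N$. ∎

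## Appendix B. Proof of (3) and Lemma 5

Since the rows of $W$ are independent, there is a real matrix $L$ with $\sum_zL(x|z)W(z|x')=\mathbb 1\{x=x'\}$.

Minimize $v=\sum W_{x_0}g^2$ subject to $\sum(W_x-W_{x_0})g\ge1$ for all $x\ne x_0$. The function $-L(x_0|\cdot)$ is feasible, so this convex quadratic program has a minimizer. The minimizer has mean zero under $W_{x_0}$, since subtracting a nonzero mean lowers $v$.

The Karush–Kuhn–Tucker conditions give $W_{x_0}g=\sum_x\lambda_x(W_x-W_{x_0})$ with $\lambda_x\ge0$. Multiplying by $g$, summing, and using complementary slackness gives $\sum_x\lambda_x=v$. If $v>0$, the mixture with weights $c=\lambda/v$ has $\chi^2$-divergence $1/v$ from $W_{x_0}$. So $v\le\chi^{-2}$, which proves (3).

A probe is realized by $D(x|z)=C(x|x)L(x|z)$ for $x\ne x_0$, and

$$D(x_0|z)=1+i\eta t\zeta g(z)+\eta\sum_{x\ne x_0}\big[\alpha(A_xt\zeta)-1-iA_xt\zeta\big]L(x|z).$$

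For bounded $\zeta$ the bracket is $O(t^2)$. Under $W_x$, the second absolute moment of $D(x_0|\cdot)$ is therefore

$$|C(x_0|x)|^2+\eta^2t^2\big(|\zeta|^2\operatorname{Var}_{W_x}g+O(t)\big).\tag{12}$$

The other rows add $O(\eta t^2|\zeta/(\zeta+i)|^k)$ to the root mean square. For $|\zeta|\le\rho$ in $\overline{\mathbb H}$ we have $|\zeta/(\zeta+i)|^2\le\rho^2/(1+\rho^2)$. Part (a) follows, since $|C(x_0|x)|\le1$.

For (b), choose $k$ so that the other rows add at most $\epsilon t^2/2$. For $x=x_0$, apply (3) to (12). For $x\ne x_0$, we have $|C(x_0|x)|\le(1+\epsilon t/2)^{-2}$, so (12) is at most $1$ for small $t$. ∎

## Appendix C. Proof of Lemma 9

We use Špalek's nodes [14], namely $0$, $2$ and the squares $1,4,\dots,k^2$. The divided-difference weights $c_\nu=\prod_{\nu'\ne\nu}(\nu-\nu')^{-1}$ annihilate polynomials of degree at most $k$. So $\phi(z)=\sum_\nu(c_\nu/c_0)z^\nu$ satisfies $\phi(0)=1$ and has a zero of order at least $k$ at $1$. Direct computation gives

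$$\Big|\frac{c_{j^2}}{c_0}\Big|=\frac4{|j^2-2|}\cdot\frac{(k!)^2}{(k-j)!\,(k+j)!}\le\frac4{|j^2-2|}.$$

These terms sum to at most $8$ over $j\ge1$. Since $\phi(1)=0$, the coefficient at node $2$ has modulus at most $9$. Thus $\|\phi\|\le18$ and $\|1-\phi\|\le17$. Put

$$\Phi=\sum_{l=w}^{2w}\binom{2w}l\phi^l(1-\phi)^{2w-l}.$$

Then $\|\Phi\|\le35^{2w}\le e^{8w}$, and $\phi^w$ divides $\Phi$. Also $(1-\phi)^w$, and hence $z^w$, divides $1-\Phi$. Take $G(z)=\Phi(z^d)$. ∎

## Appendix D. Proof of Proposition 4

If $f\ne0$ is a real vector with $\sum_xf(x)W_x=0$, its normalized positive and negative parts are disjoint distributions with the same output. One channel use then carries a bit with zero leakage.

Now suppose that the rows are independent and $\chi=\infty$. By (6) we may take $M=2$. For a reference letter $x_0$, let $\mathcal T$ be the complement of the support of $W_{x_0}$. Then $W_x(\mathcal T)>0$ for all $x\ne x_0$. Choose $u_x>0$ with $\alpha(iu_x)=1-W_x(\mathcal T)/2$. With $\vartheta=(\zeta/(\zeta+i))^k$, replace the probe entries for $x\ne x_0$ by

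$$C(x_0|x)=\alpha\Big(iu_x\frac{1+\vartheta}{1-\vartheta}\Big),\qquad C(x|x)=\vartheta\,\beta\Big(iu_x\frac{1+\vartheta}{1-\vartheta}\Big).$$

Lemma 6 holds with the same proof. At $\vartheta=0$ this matrix has cost zero, being realized by $D(x_0|z)=1-\frac12\mathbb 1\{z\in\mathcal T\}$. Correcting the remainder with $L$ shows that its cost on $[-1,1]$ is $O(2^{-k/2})$.

Use it at every position, with $k_j=\lceil2\log_2(1/\max\{p_j,R'\})\rceil$. By (4) and Markov's inequality, there is a set $\mathcal G$ of probability at least $\frac12$ on which both the total cost and $\sum_{\text{misses}}k_j$ are $O(nR')$.

Take $T=nR'$ and $c_m$ as in Section IV-B. Each miss multiplies $K_{iT}(\mathbf y|\mathbf y)$ by $e^{-O(k_j/T)}$, and the off-diagonal mass is $O(n\max_jk_j^2/T^2)\to0$. So, for large $n$, $F(iT)$ exceeds a positive constant that does not depend on $R'$. By (5), $\log(1/I)=O(nR')$. ∎
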